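# The Price of Unknown Post-Change Distributions in Quickest Detection over Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lorden's problem over a network of $J$ independent finite alphabet sensors with known pre-change distributions. An unknown subset of at least $s$ sensors changes. All that is known about each local post-change distribution is that a concave statistic of it reaches a given level. We compare the minimax delay at average run length $\gamma$ with the optimal delay for the hardest *known* choice of post-change distributions, the subset being unknown in both cases. Suppose that $\gamma\ge J$, that $J/\log\gamma$ is large, and that the second delay is at most $\sqrt\gamma$. We prove that the largest possible ratio of the two delays, over networks and over $s$, is
$$\exp\Big(\Theta\big(\sqrt{\log (J/\log\gamma)}\big)\Big).$$
The lower bound applies to all stopping times. It comes from an explicit network in which every known choice is detected with mean delay at most five. The upper bound allows heterogeneous sensors, does not depend on the alphabets, and is attained by one stopping time for all $s$. For $s=1$ and $s=J$ the ratio is bounded by an absolute constant.

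## I. Introduction

Quickest change detection (QCD) asks for an alarm soon after the law of a monitored process changes, subject to a lower bound $\gamma$ on the mean time to a false alarm [2]. In a sensor network the detector may lack two pieces of information: which sensors change, and what they change to. This paper determines how much the second can cost when the first is also missing.

For a single stream, an unknown post-change distribution in a convex class costs little. Likelihood ratio methods are first-order optimal for parametric families [2], [3]. When least favorable distributions (LFDs) exist, the minimax problem reduces to its hardest known instance [4]. Without LFDs, convex classes can still be tested at the rate of their closest pair, by an argument of Le Cam and Birgé [5], [6]. See [7] for recent finite sample bounds, and [8] for the difference between closest and least favorable pairs. The sample complexity of a known pair is characterized up to constants in [9].

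For networks with known local distributions and an unknown affected subset, first-order optimality is proved in [10] and second-order optimality in [11], with the number of sensors $J$ fixed. The mixture rule of [12] treats unknown Gaussian mean shifts. For a Gaussian shift, [13] finds the optimal delay in large networks, where $\log\gamma\sim J^\zeta$ with $0<\zeta<1$, as a function of the fraction of affected sensors.

Sargun and Koksal [1] combine both uncertainties without assuming LFDs. They describe each local change by a concave statistic, and state that their network information projection test is asymptotically optimal up to a multiplicative constant. That constant depends on the network. For identical sensors and a change in mean, their delay bound grows at least linearly in $J$, and it does not improve when more sensors change. They ask for the optimal constant.

We ask how small such a factor can be made by *any* algorithm, uniformly over their model and for each number $s$ of affected sensors. Changes at several sensors are their reason for fusing the local statistics, although their worst-case criterion is the case $s=1$. The single stream theory suggests that convexity should give an absolute constant. This is false. A large network can detect a change through rare coincidences of letters at single sensors. Averaging two post-change distributions creates new coincidences, whereas assigning the two distributions to different sensors does not.

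Our contributions are the following.

1. For $\gamma\ge J$ and $J/\log\gamma$ large, we construct a network of identical sensors and a value of $s$ for which unknown distributions multiply the delay by $\exp(c\sqrt{\log(J/\log\gamma)})$. In the regime of [13] this exceeds every power of $\log J$.
2. We give a stopping time for every network that loses at most $\exp(C\sqrt{\log(2+J/\log\gamma)})$, simultaneously for all $s$ whose known-distribution delay is at most $\sqrt\gamma$. A version of the bound holds for the remaining $s$ as well.
3. It follows that, for $\gamma\ge J$ and such delays, a universal multiplicative constant is possible exactly when $J=O(\log\gamma)$.
4. For $s=1$ and $s=J$, we show that an absolute constant is always possible.

We know of no earlier result that gives either of the two main bounds.

## II. Model and Problem Statement

Sensor $j\in[J]$ observes $X_{j,1},X_{j,2},\dots$ in a finite alphabet $\mathcal A_j$, and all observations are independent. The pre-change distribution $f_{j,0}$ is known and has full support. From an unknown time $t_1$ on, each sensor $j$ in an unknown set $\mathcal J$ samples from
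$$f_{j,1}\in\mathcal F_j=\{f:q_j(f)\ge\underline q_j\}\neq\emptyset .$$
As in [1], $q_j$ is concave and Lipschitz, with $q_j(f_{j,0})=0<\underline q_j$. Thus $\mathcal F_j$ is compact and convex and excludes $f_{j,0}$. We allow the whole superlevel set, since it is all that the detector knows. The *profile* $f_1=(f_{j,1})_{j\in[J]}$ ranges over $\prod_j\mathcal F_j$, so different sensors may change in different ways.

For a stopping time $t\ge1$, the worst average detection delay with at least $s$ affected sensors is
$$W_s(t,f_1)=\max_{|\mathcal J|\ge s}\ \sup_{t_1}\ \operatorname{ess\,sup}\,E_{f_1,\mathcal J,t_1}\big((t-t_1+1)^+\mid X_1^{t_1-1}\big).$$
Let $\gamma>1$. With infima over stopping times satisfying $E_\infty t\ge\gamma$, define
$$W_s^{\rm u}=\inf_t\sup_{f_1}W_s(t,f_1),\qquad W_s^{\rm k}=\sup_{f_1}\inf_tW_s(t,f_1).$$
These are the optimal delays for an unknown profile and for the hardest known profile. We have $1\le W^{\rm k}_s\le W^{\rm u}_s\le\lceil\gamma\rceil$, and we want to bound $W^{\rm u}_s/W^{\rm k}_s$.

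We write $f^n$ for the $n$-fold product of $f$ and $I(\cdot\|\cdot)$ for the Kullback-Leibler divergence. The letters $c,C$ denote positive absolute constants that may change from line to line. Besides standard inequalities, we use two results.

- **Median theorem** [15]. If the means of finitely many independent Bernoulli variables add up to at least an integer $s$, their sum is at least $s$ with probability at least $1/2$.
- **Minimax theorem** [16]. In Euclidean spaces, let $F(x,y)$ be continuous, convex in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_yF=\sup_y\min_xF$.

## III. A Hard Sensor Network

### A. Local statistic

Let $\gamma\ge J\ge2$ and $\beta=\log\gamma$, and let $J/\beta$ exceed a large absolute constant. Let $r$ be the largest integer with $4^{r(90r+2)}\le J/(2^{10}\beta)$. Put $K=2^r$, $M=20r$ and $Z=25r$. Define the real number $u>0$ and the integer $s$ by
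$$J=2^{10}\beta u^{2M+2Z+2},\qquad s=\lceil 2^{10}\beta u^{2M+1}\rceil. \tag{1}$$
Then $r=\Theta(\sqrt{\log(J/\beta)})$ and $K^2\le u\le K^8$.

Let $\mathcal I=\{\pm1,\dots,\pm r\}$. Let $\Sigma$ be the set of the $K$ sign vectors $\sigma\in\{\pm1\}^{\mathcal I}$ with $\sigma_{-i}=-\sigma_i$. Every sensor has the same alphabet, consisting of a blank and the letters $(\sigma,i)\in\Sigma\times\mathcal I$. We call $\sigma$ the type of the letter and $i$ its index. Set
$$\mu(\sigma,i)=u^{-M-4i+\sigma_i},\qquad f_0(\sigma,i)=\mu(\sigma,i)\,u^{-Z-6i}. \tag{2}$$
These letters have total $f_0$-mass at most $2rKu^{-35r+1}\le u^{-M}$, and the blank takes the rest. Define
$$p_\sigma(f)=\min_{i\in\mathcal I}\frac{f(\sigma,i)}{\mu(\sigma,i)},\qquad p(f)=\sum_\sigma p_\sigma(f).$$
We have $p(f_0)=Ku^{-Z-6r}<1$. The local statistic $q_j=p-p(f_0)$ is concave and piecewise linear. With $\underline q_j=1-p(f_0)$, we obtain $\mathcal F_j=\{f:p(f)\ge1\}$.

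### B. Algorithm for a known profile

Given $f_1$, sensor $j$ chooses an ordered pair of letters and a weight $w_j$. Let $\sigma$ maximize $p_\sigma(f_{j,1})$, so that $p_\sigma(f_{j,1})\ge1/K$.

- If $p_\sigma(f_{j,1})\ge1/2$, choose the pair $(\sigma,1),(\sigma,-1)$ and $w_j=1$.
- Otherwise some $\tau\ne\sigma$ has $p_\tau(f_{j,1})\ge1/(2K)$. There is an $i\in\mathcal I$ with $\sigma_i=\tau_{-i}=1$. Choose the pair $(\sigma,i),(\tau,-i)$ and $w_j=1/u$.

Let $Y_j=w_j$ if $(X_{j,1},X_{j,2})$ is the chosen pair, and $Y_j=0$ otherwise. The *pair test* declares a change if
$$Y=\sum_j(Y_j-E_\infty Y_j)\ge2^6\beta u. \tag{3}$$
It is repeated on consecutive blocks of two samples.

## IV. Bounds for Quickest Detection over Sensor Networks

Where we give only a sketch, the full proof is in Appendix B.

We first reduce stopping times to tests. Fix a family of alternatives $(f_1,\mathcal J)$. An *$(n,\alpha)$-test* is a function $\phi(X_1^n)\in[0,1]$ with $E_\infty\phi\le\alpha$ and $E_{f_1,\mathcal J,1}\phi\ge1/2$ for every alternative in the family. The following reduction is standard; see [3] and [13, Section 6].

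**Lemma 1.** *(a) If $E_\infty t\ge\gamma$ and the delay of $t$ is at most $n/2$ over the family, then an $(n,n/\gamma)$-test exists.*

*(b) Repeating a $\{0,1\}$-valued $(n,\alpha)$-test on consecutive blocks gives a stopping time $t$ with delay at most $3n-1$, with $E_\infty t\ge n/\alpha$, and with $P_\infty(t\le k)\le k\alpha/n$ for all $k$.*

*Proof.* (a) Some $k\ge0$ with $P_\infty(t>kn)>0$ satisfies $P_\infty(t\le kn+n\mid t>kn)\le n/\gamma$. Otherwise, summing over $k$ would give
$$1>\frac n\gamma\sum_kP_\infty(t>kn)\ge \frac{E_\infty t}{\gamma}.$$
For this $k$, put $\phi(x)=P_\infty(t\le kn+n\mid t>kn,\ X_{kn+1}^{kn+n}=x)$. Markov's inequality with $t_1=kn+1$ gives power at least $1/2$.

(b) At most $n-1$ post-change samples precede the first complete post-change block. On average, at most two such blocks are needed. Without a change, the blocks raise alarms independently, each with probability at most $\alpha$. ∎

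### A. Lower bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that, if $\gamma\ge J\ge2$ and $J\ge C\log\gamma$, then the network and the value of $s$ in Section III satisfy*
$$W_s^{\rm k}\le5,\qquad W_s^{\rm u}\ge\exp\Big(c\sqrt{\log(J/\log\gamma)}\Big).$$

*Sketch of proof.* The pair test gives the first bound. For the second, give each affected sensor a single type, chosen independently and uniformly. The informative observations are then pairs of letters of one type with opposite indices, and the unknown type divides their likelihood ratio by $K$. Other patterns are too rare or too weak to compensate. Hence $n\le K$ samples carry divergence at most $Cr^5n^2\beta/K$, while detection requires order $\beta$.

### B. Upper bound

Consider one sensor and drop its index. Fix $0<\lambda\le1/4$. For a law $Q$ on $\mathcal A^k$, let $P=f_0^k$ and $L=Q/P$, and define
$$H_\epsilon(Q)=1-E_P(1-\epsilon+\epsilon L)^{1-\lambda},\qquad0\le\epsilon\le1. \tag{4}$$
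This measures the evidence from a sensor that is affected with probability $\epsilon$. Following [9], we will take $\lambda$ of order $1/\log(1/\alpha)$ for tests of size $\alpha$.

An LFD would minimize $H_\epsilon$ for all $\epsilon$ at once. The next lemma finds approximate minimizers of this kind on each of a small number of pieces of $\mathcal F$. From here on, $r\ge1$ is a free integer parameter, and
$$A=4^r,\qquad D=72A^6.$$

**Lemma 3.** *The set $\mathcal F$ can be partitioned into at most $A^2$ classes such that each class $G$ has a distribution $g\in\mathcal F$ with*
$$H_\epsilon(f)\ge H_\epsilon(g)/D\quad\text{for all }f\in\operatorname{conv}G\text{ and }2^{-r^2}\le\epsilon\le1.$$

*Sketch of proof.* Sample the curve $\epsilon\mapsto H_\epsilon(f)$ at the points $2^{-ri}$, $0\le i\le r$. Up to scale and a factor $2^{O(r)}$, it has one of $2^r$ shapes. For each shape, the minimax theorem gives $r+1$ affine lower bounds, one of which is large at every $f$. We group distributions by the shape that these lower bounds certify.

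The next lemma says that any prior on $\mathcal F$ gives almost as much evidence as some known distribution does on a shorter block.

**Lemma 4.** *Let $n\ge1$ and $N=Dn$. For a finitely supported prior $\pi$ on $\mathcal F$, put $Q=\sum_f\pi(f)f^N$ and $\bar f=\sum_f\pi(f)f$. For every $\epsilon\in[0,1]$ there is $g\in\mathcal F$ with*
$$H_\epsilon(g^n)\le2^{12}A^4\big(H_\epsilon(Q)+nH_\epsilon(\bar f)\big)+5\lambda\,2^{-r^2/6}.$$

*Sketch of proof.* Restrict $\pi$ to its heaviest class from Lemma 3. Up to a small error, a sample from this class is as informative as a sample from $g$ that is erased with probability $1-1/D$. We tensorize this comparison one coordinate at a time, adapting the argument for the less noisy order in [14]. The single-letter term covers weak signals, where different classes can cancel.

**Theorem 5.** *For every network and every $\gamma>1$, there is one stopping time $t$ with $E_\infty t\ge\gamma$ such that, for all $s\in[J]$,*
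$$\sup_{f_1}W_s(t,f_1)\le\exp\Big(C\sqrt{\log(2+J/b_s)}\Big)\,W_s^{\rm k},$$
*where $b_s=\max\{1,\log(\gamma/W_s^{\rm k})\}$ and $C$ is an absolute constant.*

*Proof.* Fix $s$. Put $n=\lceil3W_s^{\rm k}\rceil\le4W_s^{\rm k}$ and $b=\log(\gamma/n)$. Our stopping time will never exceed $\lceil2\gamma\rceil$, which proves the bound if $b<16$. Assume $b\ge16$, so that $b\ge b_s/2$, and set $\lambda=4/b$.

*Step 1: a necessary condition.* Let $g$ be any profile, and let $\epsilon_j\in[0,1]$ satisfy $\sum_j\epsilon_j\ge s$. Lemma 1(a) gives an $(n,e^{-b})$-test for $g$ and all $|\mathcal J|\ge s$. By the median theorem, its power is at least $1/4$ against
$$R=\bigotimes_j\big((1-\epsilon_j)f_{j,0}^n+\epsilon_jg_j^n\big).$$
Apply Hölder's inequality separately with the weights $\phi$ and $1-\phi$. This gives
$$\prod_j\big(1-H_{\epsilon_j}(g_j^n)\big)=\sum_xR(x)^{1-\lambda}P_\infty(x)^\lambda\le e^{-4}+(3/4)^{3/4}\le\frac56 .$$
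Therefore
$$\sum_jH_{\epsilon_j}(g_j^n)\ge\frac16. \tag{5}$$

*Step 2: local scores.* Let $r$ be the least positive integer with $5J\lambda2^{-r^2/6}\le1/12$. Then $r\le C\sqrt{\log(2+J/b)}$. Put $N=Dn$ and $\theta=2^{-17}A^{-4}$.

Take any finitely supported prior on the alternatives $(f_1,\mathcal J)$ with $|\mathcal J|\ge s$. Let $\epsilon_j$ be the probability that $j\in\mathcal J$, so that $\sum_j\epsilon_j\ge s$. Let $\pi_j$ be the law of $f_{j,1}$ given $j\in\mathcal J$, chosen arbitrarily if $\epsilon_j=0$. Lemma 4 at each sensor, together with (5), gives
$$\sum_j\big(H_{\epsilon_j}(Q_j)+nH_{\epsilon_j}(\bar f_j)\big)\ge2\theta. \tag{6}$$
For laws $R,P$ on a finite set, pointwise optimization over real functions $\omega$ gives
$$1-\sum R^{1-\lambda}P^\lambda=\sup_\omega\Big\{(1-\lambda)\big(1-E_Re^{-\lambda\omega}\big)+\lambda\big(1-E_Pe^{(1-\lambda)\omega}\big)\Big\}.$$
Insert this in (6), with a score $\omega_j$ on $\mathcal A_j^N$ and a score $\omega_j'$ on $\mathcal A_j$. The resulting expression is concave in the scores. It is affine in the sensor marginals induced by the prior, and these range over a compact convex set. By the minimax theorem, used as in [6], one choice of scores makes the expression at least $\theta$ for every alternative.

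On a frame of $N+n$ samples, let
$$U=\sum_j\Big(\omega_j(X_{j,1},\dots,X_{j,N})+\sum_{k=N+1}^{N+n}\omega'_j(X_{j,k})\Big).$$
Independence and $\log x\le x-1$ give, for every alternative,
$$(1-\lambda)\log E_{f_1,\mathcal J,1}e^{-\lambda U}+\lambda\log E_\infty e^{(1-\lambda)U}\le-\theta .$$
The left side does not change when a constant is added to $U$. We may therefore assume that $E_\infty e^{(1-\lambda)U}=1$ and $E_{f_1,\mathcal J,1}e^{-\lambda U}\le e^{-\theta}$.

Add $U$ over $m$ frames, and declare a change if the sum is at least $\log(1/\alpha)/(1-\lambda)$. Markov's inequality, applied under each hypothesis, shows that this is an $(m(N+n),\alpha)$-test whenever
$$m\theta\ge1+\tfrac43\lambda\log(1/\alpha). \tag{7}$$

*Step 3: the stopping time.* Take $\alpha=n/(2J\gamma)$ and the least $m$ satisfying (7). Since
$$\lambda\log(1/\alpha)=4+\frac{4\log(2J)}b\le C\log(2+J/b),$$
the test has length at most $n\exp(C\sqrt{\log(2+J/b)})$. Lemma 1(b) gives a stopping time $t^{(s)}$ with the required delay and with $P_\infty(t^{(s)}\le k)\le k/(2J\gamma)$.

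Let $t$ be the minimum of $\lceil2\gamma\rceil$ and all the $t^{(s)}$ so constructed. Then $P_\infty(t\le k)\le k/(2\gamma)$ for all $k$. Hence $E_\infty t\ge\sum_{k\ge0}(1-k/(2\gamma))^+\ge\gamma$. ∎

For each $s$, a sensor sends one real number per block, and the fusion center only adds these numbers and compares the sum with a threshold.

**Corollary 6.** *For $\gamma\ge J\ge2$, let $\Pi(J,\gamma)$ be the supremum of $W_s^{\rm u}/W_s^{\rm k}$ over all networks of $J$ sensors and all $s$ with $W_s^{\rm k}\le\sqrt\gamma$. Once $J/\log\gamma$ exceeds an absolute constant,*
$$c\sqrt{\log(J/\log\gamma)}\le\log\Pi(J,\gamma)\le C\sqrt{\log(J/\log\gamma)}.$$
*Along any sequence with $\gamma\ge J\ge2$, $\Pi$ is bounded if and only if $J=O(\log\gamma)$.*

*Proof.* The condition on $W_s^{\rm k}$ gives $b_s\ge\frac12\log\gamma$ in Theorem 5. The network of Theorem 2 satisfies this condition. ∎

Lemma 1(a) uses only the mean delay conditional on no earlier alarm. The same results therefore hold with Pollak's conditional delay in place of Lorden's.

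### C. The two extreme cases

**Proposition 7.** *For every network and every $\gamma>1$, we have $W_1^{\rm u}\le CW_1^{\rm k}$ and $W_J^{\rm u}\le CW_J^{\rm k}$ with an absolute constant $C$.*

*Sketch of proof.* For $s=J$ only $\epsilon=1$ matters, and the classical argument for convex classes applies. For $s=1$, a second moment bound divides the false alarm budget among the sensors. Each sensor then runs its own test.

## V. Conclusion

Concavity of the local statistics bounds the cost of unknown post-change distributions independently of the alphabets. For the criterion of [1], the case $s=1$, the cost is at most an absolute constant. When the delay must reflect the number of affected sensors, the worst cost is $\exp(\Theta(\sqrt{\log(J/\log\gamma)}))$ in the range of Corollary 6, and no algorithm can reduce it.

We have not determined the constant in the exponent. The statistic in our lower bound is designed for the purpose, and we do not know whether the mean or the variance can produce an unbounded ratio. The scores in Theorem 5 come from a saddle point problem on blocks, and we make no claim that they can be computed efficiently.

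## Appendix A. Properties of $H_\epsilon$

These properties hold for any reference law $P$ on a finite set and any $Q\ll P$.

### A. Scaling

Let $\varphi(z)=1+(1-\lambda)z-(1+z)^{1-\lambda}$ for $z\ge-1$, so that $H_\epsilon(Q)=E_P\varphi(\epsilon(L-1))$. The function $\varphi$ is convex and nonnegative, and vanishes only at $0$. Thus $H_\epsilon$ is convex and continuous in $Q$. Taylor's formula gives
$$\varphi(z)=\lambda(1-\lambda)z^2\int_0^1(1-v)(1+vz)^{-1-\lambda}\,dv .$$
Hence $\varphi(z)/z^2$ is decreasing, and
$$\frac\lambda3z^2(1+z^+)^{-1-\lambda}\le\varphi(z)\le\lambda z^2. \tag{8}$$
For $x,y\ge0$ and $a\ge1$, this monotonicity and convexity give
$$\varphi(ax)\le a^2\varphi(x),\qquad\varphi(x+y)\le2\varphi(x)+2\varphi(y). \tag{9}$$
For $0\le v\le1$ we have $v^2\varphi(z)/3\le\varphi(vz)\le v\varphi(z)$. The first inequality follows from (9) if $z\ge0$ and from (8) if $z<0$. The second is convexity. Consequently,
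$$\frac{v^2}3H_\epsilon(Q)\le H_{v\epsilon}(Q)\le vH_\epsilon(Q). \tag{10}$$
Finally, monotonicity and subadditivity of $x^{1-\lambda}$ give
$$(1-\epsilon)^{1-\lambda}\le1-H_\epsilon(Q)\le(1-\epsilon)^{1-\lambda}+\epsilon^{1-\lambda}\big(1-H_1(Q)\big). \tag{11}$$

### B. Splitting

For $a\ge1$, let $T^a_\epsilon(Q)=E_P\varphi(\epsilon(L-a)^+)$. This is convex and continuous in $Q$, and
$$H_\epsilon(Q)\le2T^a_\epsilon(Q)+6a^2\epsilon^2\min\{H_1(Q),\lambda\}, \tag{12}$$
$$T_\epsilon^a(Q')\le a^2H_\epsilon(Q)\quad\text{if }Q'\le aQ\text{ pointwise}. \tag{13}$$
For (12), write $L-1=(L-a)^++z$ with $z=\min\{L,a\}-1$. Either the first term is zero or both are nonnegative. So (9) gives
$$\varphi(\epsilon(L-1))\le2\varphi(\epsilon(L-a)^+)+2\varphi(\epsilon z).$$
By (8), $\varphi(\epsilon z)\le\lambda\epsilon^2z^2\le a^2\epsilon^2\min\{3\varphi(z),\lambda\}$. Since $\varphi(z)\le\varphi(L-1)$, taking expectations proves (12). For (13), use $(Q'/P-a)^+\le a(L-1)^+$ and (9).

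### C. Chain rule

Split the observation into two parts that are independent under $P$. Let $Q'$ be the marginal of the first part, $L'$ its likelihood ratio, and $Q_x$ the conditional law of the second part. Put
$$\xi(x)=1-\epsilon+\epsilon L'(x),\qquad\epsilon(x)=\epsilon L'(x)/\xi(x).$$
Factoring $\xi$ out of (4) gives
$$H_\epsilon(Q)=H_\epsilon(Q')+E_P\big[\xi(X)^{1-\lambda}H_{\epsilon(X)}(Q_X)\big], \tag{14}$$
where terms with $L'(x)=0$ are zero. Note that $E_P\xi^{1-\lambda}=1-H_\epsilon(Q')\le1$. In particular, discarding observations cannot increase $H_\epsilon$, and $1-H_1(g^k)=(1-H_1(g))^k$.

### D. Weak signals

For $\epsilon>0$,
$$nH_\epsilon(g)\le\lambda\epsilon^2/24\quad\Longrightarrow\quad H_\epsilon(g^n)\le24nH_\epsilon(g). \tag{15}$$
To prove this, apply (14) to $g^k\otimes g$, and put $z=\xi-1$. If $z\le0$, then $\epsilon(x)\le\epsilon$, so $H_{\epsilon(x)}(g)\le H_\epsilon(g)$. If $z>0$, then $1\le\epsilon(x)/\epsilon\le1+z/(\epsilon\xi)$, and (10) gives
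$$H_{\epsilon(x)}(g)\le\Big(6+\frac{6z^2}{\epsilon^2\xi^2}\Big)H_\epsilon(g).$$
For $z>0$, (8) gives $z^2\xi^{-1-\lambda}\le3\varphi(z)/\lambda$. Therefore
$$H_\epsilon(g^{k+1})-H_\epsilon(g^k)\le\Big(6+\frac{18H_\epsilon(g^k)}{\lambda\epsilon^2}\Big)H_\epsilon(g).$$
By induction, $H_\epsilon(g^k)\le24kH_\epsilon(g)\le\lambda\epsilon^2$ for all $k\le n$.

## Appendix B. Proofs

### A. Proof of Theorem 2

We use the notation of Section III. Since $\beta\ge\log J$, we may assume that $\beta$ exceeds any fixed constant.

*Known profile.* In both cases of Section III-B, (2) and $u\ge K^2$ give
$$E_\infty Y_j^2=u^{-2M-2Z},\qquad E_\infty Y_j\le\tfrac18u^{-2M},\qquad E_{f_{j,1}}Y_j\ge\tfrac14u^{-2M}.$$
By (1), the null variance of $Y$ is at most $V=2^{10}\beta u^2$. Since $0\le Y_j\le1$, Bernstein's inequality bounds the size of the test (3) by
$$\exp\big(-(2^6\beta u)^2/(3V)\big)\le e^{-\beta}.$$
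At an affected sensor, the mean of $Y_j$ increases by at least $\frac12E_{f_{j,1}}Y_j$. Its variance is thus at most twice this increase. For $|\mathcal J|\ge s$, it follows that $Y$ has mean $\Delta\ge su^{-2M}/8\ge2^7\beta u$ and variance at most $V+2\Delta$. Chebyshev's inequality bounds the probability of a miss by $4(V+2\Delta)/\Delta^2\le1/2$.

So (3) is a $(2,1/\gamma)$-test, and Lemma 1(b) gives $W_s^{\rm k}\le5$.

*Unknown profile.* Let $f_\sigma$ give mass $\mu(\sigma,i)$ to each letter $(\sigma,i)$, no mass to letters of other types, and the rest to the blank. Its nonblank mass lies between $u^{-M}$ and $2ru^{-15r}<1$. Hence $f_\sigma\in\mathcal F_j$, and the blank is no more likely under $f_\sigma$ than under $f_0$.

Fix $n\le K$, and put
$$\epsilon=\frac sJ\le2u^{-2Z-1},\qquad\delta=u^{-2M-1},$$
$$P=f_0^n,\qquad Q=\frac1K\sum_\sigma f_\sigma^n,\qquad R=(1-\epsilon)P+\epsilon Q,\qquad L=\frac QP.$$
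Since $E_P\log(R/P)\le0$,
$$I(R\|P)\le\epsilon\,E_Q\log(1+\epsilon L). \tag{16}$$
Consider a word in the support of $Q$ with $k\ge1$ nonblank letters, of indices $i_1,\dots,i_k$. Only one $f_\sigma$ can produce it, so
$$L\le K^{-1}u^{kZ+6(i_1+\dots+i_k)}.$$
In particular $\log(1+\epsilon L)\le Ckr^2$. We also have $\log(1+\epsilon L)\le\epsilon L$. We bound the expectation in (16) according to $k$.

- **$k=0$.** Here $L\le1$, so the contribution is at most $\epsilon\le2\delta/K$.
- **$k=1$.** A given position and index $i$ have probability at most $u^{-M-4i+1}$, and $\epsilon L\le2K^{-1}u^{-Z+6i-1}$. The product is at most $2K^{-1}u^{-43r}\le2\delta/K$. There are $2rn$ choices.
- **$k=2$.** Fix the positions and the indices $i,i'$, in one of at most $2r^2n^2$ ways. With $d=i+i'$, we have $\epsilon L\le2K^{-1}u^{6d-1}$.
  - If $d=0$, the signs cancel and the probability is at most $u^{-2M}$. The contribution is at most $2\delta/K$.
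  - If $d\le-1$, the probability is at most $u^{-2M-4d+2}$. The contribution is at most $2K^{-1}u^{-2M+2d+1}\le2\delta/K$.
  - If $d\ge1$, the probability is at most $u^{-2M-2}\le\delta/K$. The contribution is at most $Cr^2\delta/K$.
- **$k\ge3$.** Given $\sigma$, the count $k$ is binomial. Since $n\le K$,
$$E_Q[k\mathbf 1_{k\ge3}]\le E_Q[k(k-1)(k-2)]\le(2rnu^{-15r})^3\le8r^3n^2\delta/K.$$
  The contribution is at most $Cr^5n^2\delta/K$.

Since $J\epsilon\delta=s\delta\le2^{11}\beta$, we conclude that
$$I(R^J\|P^J)\le C\beta r^5n^2/K. \tag{17}$$

Now let $t$ satisfy $E_\infty t\ge\gamma$ and $W=\sup_{f_1}W_s(t,f_1)<\infty$. Put $n=\lceil2W\rceil\le3W$, and suppose that $n\le K$. Since $K\le\sqrt J\le\sqrt\gamma$, Lemma 1(a) gives an $(n,e^{-\beta/2})$-test for all profiles and all $|\mathcal J|\ge s$.

Under $R^J$, each sensor is independently affected with probability $\epsilon$ and receives an independent uniform type. By the median theorem, the test has power at least $1/4$ against $R^J$. Data processing gives
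$$I(R^J\|P^J)\ge\beta/8-\log2\ge\beta/16.$$
Together with (17), this yields $W\ge c\,2^{r/2}r^{-5/2}$. The same bound is immediate if $n>K$. Since $r=\Theta(\sqrt{\log(J/\beta)})$ is large, the theorem follows. ∎

### B. Proof of Lemma 3

Put $\epsilon_i=2^{-ri}$ for $0\le i\le r$, so that $\epsilon_i^2=A^{-i}$. Define continuous convex functions on $\mathcal F$ by
$$\Phi_0=H_1,\qquad\Phi_i=T^A_{\epsilon_i}\quad(1\le i\le r).$$
A *shape* is a sequence $y=(y_0,\dots,y_r)$ with $y_0=1$ and $y_{i+1}\in\{y_i,y_i/A\}$. There are $2^r$ shapes, and each satisfies $y_i\ge\epsilon_i^2$.

*Representatives.* For each shape $y$, let $g_y$ minimize $\max_i\Phi_i/y_i$ over $\mathcal F$. The minimum $m_y$ is positive because $f_0\notin\mathcal F$. Let $z_y$ be the integer power of $A$ with $z_y<m_y\le Az_y$. By (12),
$$H_{\epsilon_i}(g_y)\le2m_yy_i+6A^2\epsilon_i^2m_y\le8A^3z_yy_i. \tag{18}$$
The bound also holds for $i=0$, where $H_1(g_y)\le m_y$.

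*Affine lower bounds.* Consider the functions $\sum_ia_i\ell_i/y_i$, where $a$ is a probability vector and $\ell_i$ is an affine minorant of $\Phi_i$ on $\mathcal F$. They form a convex set whose pointwise supremum is $\max_i\Phi_i/y_i$. By the minimax theorem, one of them is at least $z_y$ throughout $\mathcal F$. With its functions $\ell_i$, the convex sets
$$\mathcal C_{y,i}=\{f\in\mathcal F:\ell_i(f)\ge z_yy_i\},\qquad0\le i\le r,$$
cover $\mathcal F$. On $\mathcal C_{y,i}$ we have $\Phi_i\ge z_yy_i$.

*The partition.* For $f\in\mathcal F$, put
$$v_i(f)=\max\big\{z_xx_kA^{-(i-k)^+}:\ x\text{ a shape},\ 0\le k\le r,\ f\in\mathcal C_{x,k}\big\}.$$
These numbers are integer powers of $A$, and $v_i/A\le v_{i+1}\le v_i$. Hence $v(f)=v_0(f)\,y$ for some shape $y=y(f)$. For this shape, $f$ lies in some $\mathcal C_{y,k}$, which forces $v_0(f)\ge z_y$. Thus
$$v_i(f)\ge z_yy_i\quad\text{for every }i. \tag{19}$$
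Let $y'(f)$ maximize $z_x$ among the shapes $x$ with $f\in\mathcal C_{x,0}$, and let it be a dummy symbol if there is no such shape. Partition $\mathcal F$ according to $(y(f),y'(f))$. There are at most $2^r(2^r+1)\le A^2$ classes.

*Convex combinations.* Let $G$ be the class with label $(y,y')$. Let $\bar f$ be a finite convex combination of its members, and fix $i$. By (19), we can assign to each member $f$ a *witness* $(x,k)$ with
$$f\in\mathcal C_{x,k},\qquad z_xx_kA^{-(i-k)^+}\ge z_yy_i. \tag{20}$$
We claim that one of these witnesses satisfies
$$H_{\epsilon_k}(\bar f)\ge A^{-2}z_xx_k. \tag{21}$$
If some witness has $k=0$, then $G\subset\mathcal C_{y',0}$ and $z_{y'}\ge z_x$. Convexity of $\mathcal C_{y',0}$ gives $H_1(\bar f)\ge z_x$, which proves (21).

Otherwise there are at most $r2^r\le A$ distinct witnesses, so one carries weight at least $1/A$. The conditional mean $f'$ of the members assigned to it lies in $\mathcal C_{x,k}$ and satisfies $f'\le A\bar f$. Now (13) proves (21).

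Combining (10), (21), (20) and (18), we obtain
$$H_{\epsilon_i}(\bar f)\ge\frac13A^{-(i-k)^+}H_{\epsilon_k}(\bar f)\ge\frac{z_yy_i}{3A^2}\ge\frac{H_{\epsilon_i}(g_y)}{24A^5}.$$
For $\epsilon_{i+1}\le\epsilon\le\epsilon_i$, (10) gives $H_\epsilon(\bar f)\ge H_{\epsilon_i}(\bar f)/(3A)$ and $H_\epsilon(g_y)\le H_{\epsilon_i}(g_y)$. The lemma follows with $g=g_y$. ∎

### C. Proof of Lemma 4

Write $\eta=2^{-r^2}$.

*Case 1: $\epsilon^3<72\eta$.* Let $g$ minimize $H_1$ over $\mathcal F$. Under $Q$, the conditional law of each letter given the preceding ones lies in $\mathcal F$. Hence (14) at $\epsilon=1$ gives $H_1(Q)\ge H_1(g^N)\ge H_1(g^n)$. The weighted arithmetic-geometric mean inequality gives
$$(1-\epsilon)^{1-\lambda}\le1-(1-\lambda)\epsilon,\qquad\epsilon^{1-\lambda}\le(1-2\lambda)\epsilon+2\lambda\sqrt\epsilon.$$
By (10) and (11), therefore,
$$H_\epsilon(g^n)\le\epsilon H_1(Q)\le H_\epsilon(Q)+2\lambda\sqrt\epsilon\le H_\epsilon(Q)+5\lambda\eta^{1/6}.$$

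*Case 2: $\epsilon^3\ge72\eta$ and $nH_\epsilon(\bar f)\le\lambda\epsilon^2/24$.* Take $g=\bar f$ and use (15).

*Case 3: $\epsilon^3\ge72\eta$ and $nH_\epsilon(\bar f)>\lambda\epsilon^2/24$.* Choose a class $G$ of Lemma 3 with $\pi(G)\ge A^{-2}$, and let $g$ be its representative. Put $h=H_1(g)\in(0,1]$ and $Q^G_l=\sum_f\pi(f\mid G)f^l$. Using Lemma 3 for $\epsilon'\ge\eta$ and (10) for $\epsilon'<\eta$, we have
$$H_{\epsilon'}(f)\ge\frac{H_{\epsilon'}(g)-\eta h}D\quad\text{for all }f\in\operatorname{conv}G,\ \epsilon'\in[0,1]. \tag{22}$$

Let $\tilde g$ and $\tilde f_0$ be the laws of samples from $g$ and $f_0$ after erasure with probability $1-1/D$. With reference law $\tilde f_0$, we have $H_{\epsilon'}(\tilde g)=H_{\epsilon'}(g)/D$. Fix $1\le k\le n$. For $0\le l\le Dk$, consider the hybrid law
$$Q_l^G\otimes\tilde g^{Dk-l}\quad\text{with reference law}\quad f_0^l\otimes\tilde f_0^{Dk-l}.$$
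Hybrids $l$ and $l-1$ have the same marginal outside coordinate $l$, and so do their reference laws. Given the other coordinates, coordinate $l$ has a law in $\operatorname{conv}G$ under hybrid $l$, and has law $\tilde g$ under hybrid $l-1$. By (14) and (22), passing from $l-1$ to $l$ decreases $H_\epsilon$ by at most $\eta h/D$.

The value for hybrid $0$ is the mean of $H_\epsilon(g^B)$, where $B$ is binomial with parameters $Dk$ and $1/D$. By the median theorem,
$$H_\epsilon(Q_N^G)\ge H_\epsilon(Q^G_{Dk})\ge\tfrac12H_\epsilon(g^k)-\eta kh. \tag{23}$$

Choose $k=\min\{n,\lceil2/(\epsilon h)\rceil\}$, so that $kh\le3/\epsilon$. By (10),
$$H_\epsilon(g^k)\ge\frac{\epsilon^2}3\big(1-(1-h)^k\big)\ge\frac{\epsilon^2}6\min\{1,kh\}\ge\frac{\epsilon^3kh}{18}\ge4\eta kh. \tag{24}$$
Thus (23) gives $H_\epsilon(Q^G_N)\ge H_\epsilon(g^k)/4$. If $k<n$, then $kh\ge2/\epsilon$, and (11) and (24) give
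$$H_\epsilon(g^n)-H_\epsilon(g^k)\le(1-h)^k\le e^{-2/\epsilon}\le\epsilon^2\le6H_\epsilon(g^k).$$
Whether or not $k=n$, we obtain $H_\epsilon(g^n)\le28H_\epsilon(Q_N^G)$.

Finally, $Q_N^G\le A^2Q$. Applying (12) and (13) with $a=A^2$ gives
$$H_\epsilon(g^n)\le28A^4\big(2H_\epsilon(Q)+6\lambda\epsilon^2\big)\le2^{12}A^4\big(H_\epsilon(Q)+nH_\epsilon(\bar f)\big).\qquad∎$$

### D. Proof of Proposition 7

Let $n=\lceil3W_s^{\rm k}\rceil$, $\alpha=n/\gamma$ and $b=\log(1/\alpha)$. If $b<20$, stopping at $\lceil\gamma\rceil$ suffices. Assume $b\ge20$. By Lemma 1(b), it is enough to construct a $\{0,1\}$-valued $(96n,\alpha)$-test for all profiles.

*The case $s=J$.* Every $\epsilon_j$ equals $1$ in the proof of Theorem 5. Apply (5) with $g_j=\bar f_j$, and use $H_1(g^n)\le nH_1(g)$. This gives (6) with $N=0$ and $\theta=1/12$. By (7), $96$ frames give a test of size $\alpha/32$.

This construction used only two facts: $b\ge16$, and each known profile has an $n$-sample test of size at most $e^{-b}$ and power at least $1/4$.

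*The case $s=1$.* Fix a profile $g$, and let $\phi$ be an $(n,\alpha)$-test for it from Lemma 1(a). Put $L_j=g_j^n/f_{j,0}^n$. Let $a_j=a_j(g_j)>0$ be the largest number with $g_j^n(L_j\ge a_j)\ge1/4$, so that $g_j^n(L_j>a_j)<1/4$. Define
$$V_j=\frac{L_j}{a_j}\mathbf 1_{L_j\le a_j},\qquad S=\sum_j\frac1{a_j}.$$
Under $P_\infty$, the $V_j$ are independent, lie in $[0,1]$, and have means at most $1/a_j$. The power of $\phi$ against $\mathcal J=\{j\}$ gives $E_\infty(\phi V_j)\ge1/(4a_j)$. By the Cauchy-Schwarz inequality,
$$(S/4)^2\le E_\infty\phi^2\cdot E_\infty\Big(\sum_jV_j\Big)^2\le\alpha(S+S^2).$$
Since $\alpha\le1/32$, we get $S\le32\alpha$. This holds for every profile, so the numbers $\alpha_j=\sup_{g_j\in\mathcal F_j}1/a_j(g_j)$ satisfy $\sum_j\alpha_j\le32\alpha$.

For each $g_j\in\mathcal F_j$, the local test $\{L_j\ge a_j\}$ has size at most $\alpha_j\le e^{-16}$ and power at least $1/4$. The first case, applied to sensor $j$ alone, gives a $(96n,\alpha_j/32)$-test for all of $\mathcal F_j$. Declaring a change when any of these local tests does so gives the required test. ∎
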